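# A self-adaptive method for pseudomonotone equilibrium problems that is invariant under pointwise rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplying a bifunction $f(x,y)$ by a positive function $h(x)$ preserves its equilibria and its pseudomonotonicity, but can destroy the Lipschitz-type and continuity properties on which self-adaptive methods rely. We give a method of golden ratio type, in a real Hilbert space, whose iterates do not depend on $h$. Each iteration solves one strongly convex program, which contains a logarithmic term. For a solvable pseudomonotone problem with $f(x,\cdot)$ convex and lower semicontinuous, the method converges weakly if *some* rescaling $hf$ is weakly upper semicontinuous in $x$ and satisfies a little-$o$ relaxation of the Lipschitz-type condition on bounded sets. A variant converges strongly. The function $h$ is unknown and need not be continuous or bounded. A Hölder-type condition of order $\nu$ on a rescaling gives complexity $O(\varepsilon^{-2/\nu})$. For the basic version, a strongly pseudomonotone Lipschitz-type rescaling gives linear convergence.

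**Keywords** Equilibrium problem · Pseudomonotone bifunction · Golden ratio algorithm · Scale invariance · Variational inequality

**Mathematics Subject Classification** 65J15 · 65K15 · 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. We study the equilibrium problem [1,2] of finding $x^*\in C$ with

$$f(x^*,y)\ge 0\quad\forall y\in C,\tag{1}$$

and write $EP(f)$ for its solution set. Explicit methods for (1), such as the extragradient method of [3], are usually analyzed under the Lipschitz-type condition

$$D_f(x,y,z):=f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.\tag{2}$$

Vinh [4] carried Malitsky's golden ratio algorithm [5] over to (1). Methods of this family solve one program per iteration:

$$x_n=(1-\delta)y_n+\delta x_{n-1},\qquad y_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\alpha_nf(y_n,y)+\tfrac12\|y-x_n\|^2\Big\}.\tag{3}$$

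Yang and Liu [6] gave a nonincreasing rule for $\alpha_n$ that does not use $c_1,c_2$. Their main result [6, Theorem 3.1] is weak convergence for a solvable pseudomonotone problem with $f(x,\cdot)$ convex and subdifferentiable, under (2) and

$$v_k\rightharpoonup p\ \Longrightarrow\ \limsup_{k\to\infty}f(v_k,v)\le f(p,v)\quad\forall v\in C.\tag{4}$$

The related rules in [7,8] also assume (2). For variational inequalities more is known. Local Lipschitz continuity suffices for the adaptive methods in [5,9,10], certain non-Lipschitz operators are treated in [11], and rates for Hölder operators are proved in [12]. For general bifunctions, (2) can be replaced by continuity assumptions at the cost of a linesearch [3,13,14].

All these results impose regularity on $f$ itself. However, problem (1) and pseudomonotonicity are unchanged when $f(x,y)$ is replaced by $h(x)f(x,y)$ with $h>0$. Indeed, many standard examples of pseudomonotone problems are obtained by rescaling monotone ones. It is therefore natural to ask for a method that adapts to an unknown *function* $h$, and not only to unknown constants. Normalized subgradient steps [15] have this invariance, but they move away from the solution even for a rotation of the plane.

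We replace the program in (3) by

$$y_{n+1}=\operatorname*{argmin}_{y\in C,\ f(y_n,y)<0}\Big\{-t_n^2\log\big(-f(y_n,y)\big)+\tfrac12\|y-x_n\|^2\Big\},\tag{5}$$

in which a rescaling only adds a constant. The radius $t_n$ and the averaging weight are computed from distances between iterates. The resulting theorem improves [6, Theorem 3.1] in three respects.

1. Regularity is required only of some unknown rescaling of $f$.
2. For that rescaling, the global quadratic bound (2) is weakened to a little-$o$ bound of first order on bounded sets.
3. Under the same assumptions, a variant converges strongly to the solution nearest to the starting point.

We also prove rates, which hold simultaneously for all rescalings satisfying the corresponding hypotheses. To our knowledge, no earlier method has these guarantees. The price is that (5) is a proximal step whose parameter is defined implicitly. It suffices to find this parameter within ten percent, and for unconstrained variational inequalities it has a closed form.

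Several ingredients are classical. The logarithmic term recalls Huard's method of centres [16], and implicit proximal parameters occur in [17]. Projection onto a separating half-space is used as in [18]. The strongly convergent variant uses Haugazeau's device [19], which Hieu [20] combined with a one-program method for equilibrium problems. The new elements are the use of (5) with the radius rule below, and the estimate in Lemma 3.2.

Section 2 contains the assumptions and two lemmas. Section 3 presents the algorithm and its analysis. Section 4 treats variational inequalities, and Section 5 gives examples.

## 2 Preliminaries

**Definition 2.1** The bifunction $f$ is

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$;

(ii) *strongly pseudomonotone* with modulus $\gamma>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$, for all $x,y\in C$.

**Definition 2.2** A *rescaling* of $f$ is a bifunction $g(x,y)=h(x)f(x,y)$, where $h:C\to(0,\infty)$ is an arbitrary function.

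We make the following assumptions on $f$.

**(A1)** $f$ is pseudomonotone, $f(x,x)=0$ for all $x\in C$, and $EP(f)\neq\emptyset$.

**(A2)** $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in C$.

Every rescaling $g$ inherits (A1) and (A2), and $EP(g)=EP(f)$. The next two conditions will be required of just one rescaling $g$.

**(A3)** For every bounded $B\subset C$ and every $\varepsilon>0$ there is $\eta>0$ such that
$$D_g(x,y,z)\le\varepsilon(\|x-y\|+\|y-z\|)$$
whenever $x,y,z\in B$ and $\|x-y\|+\|y-z\|\le\eta$.

**(A4)** Each $g(\cdot,v)$ is bounded above on bounded subsets of $C$. Moreover, if $v_k\in C$, $v_k\rightharpoonup p$ and $\liminf_k g(v_k,v)\ge0$ for all $v\in C$, then $p\in EP(f)$.

**Remark 2.1** Subdifferentiability implies lower semicontinuity, and (2) implies (A3). Condition (4) implies (A4), because bounded sequences in $C$ have weak cluster points in $C$. Hence the hypotheses of [6, Theorem 3.1] imply (A1)–(A4) with $h\equiv1$.

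For a convex lower semicontinuous $\phi:C\to\mathbb R$ and $\lambda>0$, let $\operatorname{prox}_{\lambda\phi}(x)$ be the minimizer of $\lambda\phi+\frac12\|\cdot-x\|^2$ over $C$. A point $z\in C$ equals $\operatorname{prox}_{\lambda\phi}(x)$ if and only if [21]

$$\langle x-z,v-z\rangle\le\lambda(\phi(v)-\phi(z))\quad\forall v\in C.\tag{6}$$

**Lemma 2.1** (Opial; see [21]) *Let $S\subset H$ be nonempty. If $\|x_n-u\|$ converges for each $u\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** *Let $\phi:C\to\mathbb R$ be convex, lower semicontinuous and negative somewhere. Let $x\in H$ and $t>0$. Then $-t^2\log(-\phi)+\frac12\|\cdot-x\|^2$ has a unique minimizer $z$ on $\{v\in C:\phi(v)<0\}$. It is characterized by*

$$z=\operatorname{prox}_{\lambda\phi}(x)\quad\text{and}\quad-\lambda\phi(z)=t^2\quad\text{for some }\lambda>0.\tag{7}$$

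*Proof* Extended by $+\infty$, the function $-\log(-\phi)$ is proper and convex, and its sublevel sets $\{v\in C:\phi(v)\le-e^{-a}\}$ are closed. So the minimizer $z$ exists and is unique.

Put $b=-\phi(z)$ and $\lambda=t^2/b$. For $v\in C$ and small $s>0$, compare $z$ with $z+s(v-z)$. By convexity of $\phi$,

$$0\le-t^2\log\Big(1-\frac sb\big(\phi(v)-\phi(z)\big)\Big)+s\langle z-x,v-z\rangle+\frac{s^2}2\|v-z\|^2 .$$

Dividing by $s$ and letting $s\downarrow0$ gives (6), and hence (7).

Conversely, let (7) hold. Convexity of $-\log$ gives
$$-t^2\log(-\phi(v))\ge-t^2\log(-\phi(z))+\lambda(\phi(v)-\phi(z))$$
whenever $\phi(v)<0$. Since $z$ minimizes $\lambda\phi+\frac12\|\cdot-x\|^2$, it is the required minimizer. □

## 3 Algorithm and its convergence

**Algorithm 3.1**

**(Step 0)** Take $x_1=y_1\in C$ and $t_1>0$. Select version A or version B, and set $n=1$.

**(Step 1)** If program (5) is infeasible, stop: $y_n\in EP(f)$. Otherwise compute $y_{n+1}$ from (5), and put
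$$Q_n=\{v\in H:\langle x_n-y_{n+1},v-y_{n+1}\rangle\le t_n^2\}.$$

**(Step 2)** In version A, let $x_{n+1}=P_{Q_n}(x_n)$, that is,

$$x_{n+1}=(1-\delta_n)y_{n+1}+\delta_nx_n,\qquad\delta_n=\frac{t_n^2}{\max\{t_n^2,\|y_{n+1}-x_n\|^2\}}.\tag{8}$$

In version B, let

$$x_{n+1}=P_{Q_n\cap W_n}(x_1),\qquad W_n=\{v\in H:\langle x_1-x_n,v-x_n\rangle\le0\}.\tag{9}$$

**(Step 3)** Compute

$$\hat t_{n+1}=\tfrac12t_n+2\|x_{n+1}-x_n\|\tag{10}$$

and take any $t_{n+1}\in[\hat t_{n+1},\frac32\hat t_{n+1}]$, by default $t_{n+1}=\hat t_{n+1}$. Increase $n$ by one and go to Step 1.

The projection onto two half-spaces in (9) has a closed form [19]. Thus both versions solve one program per iteration and store a fixed number of vectors.

**Remark 3.1** A run of the algorithm for $f$ is also a run for every rescaling of $f$. We may therefore analyze it with a rescaling that the user does not know.

Throughout this section (A1) and (A2) are in force. The estimates apply to all iterations that are performed, and in limit statements we assume that the algorithm does not stop. Put

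$$p_n=\|x_{n+1}-x_n\|,\qquad d_n=\|y_{n+1}-x_n\|,\qquad q_n=\|y_{n+1}-y_n\|,$$
$$R=\operatorname{dist}(x_1,EP(f)),\qquad T=(4t_1^2+144R^2)^{1/2},\qquad C_T=\{v\in C:\|v-x_1\|\le3T\}.$$

For a fixed rescaling $g$, define

$$\lambda_n=\frac{t_n^2}{-g(y_n,y_{n+1})},\qquad r_n=\frac{t_n}{\lambda_n},\qquad D_n=D_g(y_{n-1},y_n,y_{n+1})\quad(n\ge2\text{ for }D_n).$$

These three quantities occur only in the analysis. By Lemma 2.2, $y_{n+1}=\operatorname{prox}_{\lambda_ng(y_n,\cdot)}(x_n)$. Hence, for all $v\in C$,

$$\langle x_n-y_{n+1},v-y_{n+1}\rangle\le\lambda_n\big(g(y_n,v)-g(y_n,y_{n+1})\big)=t_n^2+\lambda_ng(y_n,v).\tag{11}$$

**Lemma 3.1** *Both versions are well defined, $y_n\in C_T$ for all $n$, and*

$$t_{n+1}^2\le\tfrac34t_n^2+36p_n^2,\qquad\sum_nt_n^2\le T^2,\tag{12}$$

$$d_n\le t_n+p_n,\qquad\|x_n-y_n\|\le2t_n,\qquad\max\{d_n,q_n\}\le\tfrac52t_n.\tag{13}$$

*In version A, with $\theta_n=1-\delta_n$,*

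$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-p_n^2+2\theta_n\lambda_ng(y_n,v)\quad\forall v\in C.\tag{14}$$

*In version B, $EP(f)\subset W_n$, and $\|x_n-x_1\|$ is nondecreasing and at most $R$.*

*Proof* If $u\in EP(f)$, then $g(y_n,u)\le0$ by pseudomonotonicity. So (11) gives $EP(f)\subset Q_n$.

Consider version A. Inequality (14) is trivial if $\theta_n=0$. Otherwise $\delta_nd_n^2=t_n^2$, and (11) yields

$$\langle x_n-x_{n+1},v-x_{n+1}\rangle=\theta_n\big(\langle x_n-y_{n+1},v-y_{n+1}\rangle-t_n^2\big)\le\theta_n\lambda_ng(y_n,v).$$

This is equivalent to (14). Taking $v\in EP(f)$, we obtain $\sum p_n^2\le R^2$ and $\|x_n-x_1\|\le2R$.

In version B we have $W_1=H$. If $EP(f)\subset W_n$, then $x_{n+1}$ is defined and $\|x_{n+1}-x_1\|\le R$. The projection inequality gives $EP(f)\subset Q_n\cap W_n\subset W_{n+1}$. Since $x_{n+1}\in W_n$, we have $\|x_{n+1}-x_1\|^2\ge\|x_n-x_1\|^2+p_n^2$. Again $\sum p_n^2\le R^2$.

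In both versions $t_{n+1}\le\frac34t_n+\frac14(12p_n)$. Convexity of the square gives the first part of (12), and summation gives the second.

If $d_n>t_n$, then $x_{n+1}\in Q_n$ implies
$$p_n\ge\operatorname{dist}(x_n,Q_n)=d_n-t_n^2/d_n\ge d_n-t_n.$$
So $d_n\le t_n+p_n$ in all cases, and
$$\|x_{n+1}-y_{n+1}\|\le d_n+p_n\le t_n+2p_n\le2t_{n+1}.$$
Since $x_1=y_1$, the second part of (13) follows. It gives $\|y_n-x_1\|\le2R+2T\le3T$.

Finally, (11) with $v=y_n$ reads

$$\langle y_{n+1}-x_n,\,y_{n+1}-y_n\rangle\le t_n^2.\tag{15}$$

The two vectors in (15) differ by a vector of norm at most $2t_n$. Hence both $s=d_n$ and $s=q_n$ satisfy $s^2-2t_ns\le t_n^2$, so that $s\le(1+\sqrt2)t_n\le\frac52t_n$. □

**Remark 3.2** The freedom in Step 3 allows the parameter in (7) to be computed roughly. Let $n\ge2$ and $\phi=f(y_n,\cdot)$, and let $(\hat z,\hat\lambda)$ satisfy (7) for $x=x_n$ and $t=\hat t_n$. For $1<\rho\le1.1$, put $z=\operatorname{prox}_{\rho\hat\lambda\phi}(x_n)$ and $\Delta=\hat\lambda(\phi(\hat z)-\phi(z))$. By (6),

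$$\Delta\le\langle\hat z-x_n,z-\hat z\rangle\le\rho\Delta-\|z-\hat z\|^2 .$$

Thus $\|z-\hat z\|^2\le(\rho-1)\Delta$, and then $0\le\Delta\le(\rho-1)\|\hat z-x_n\|^2\le\frac58\hat t_n^2$ by (13). Consequently
$$-\rho\hat\lambda\phi(z)=\rho(\hat t_n^2+\Delta)\in[\hat t_n^2,\tfrac94\hat t_n^2].$$
By Lemma 2.2, every ordinary proximal step with parameter in $[\hat\lambda,1.1\hat\lambda]$ solves (5) exactly for an admissible $t_n$.

The next lemma is the key to the analysis. It bounds $1/\lambda_n$ by a geometrically weighted sum of the local quotients $D_j/t_j^2$. This holds for every rescaling, although the algorithm never evaluates these quotients.

**Lemma 3.2** *For every rescaling $g$ and every $n\ge2$,*

$$\frac1{\lambda_n}\le\frac56\cdot\frac1{\lambda_{n-1}}+\frac{D_n}{t_n^2}.\tag{16}$$

*In particular,*

$$r_n\le12D_n/t_n\qquad\text{or}\qquad\lambda_n\ge1.1\,\lambda_{n-1}.\tag{17}$$

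*Proof* Let $I=\langle y_n-x_{n-1},y_{n+1}-y_n\rangle$. Inequality (11) at index $n-1$, with $v=y_{n+1}$, gives

$$\frac{t_n^2}{\lambda_n}=-g(y_n,y_{n+1})=D_n-\big(g(y_{n-1},y_{n+1})-g(y_{n-1},y_n)\big)\le D_n+\frac I{\lambda_{n-1}}.\tag{18}$$

We estimate $I$ in two ways. By (13),
$$I\le(t_{n-1}+p_{n-1})q_n.$$
Writing $y_n-x_{n-1}=(y_{n+1}-x_n)-(y_{n+1}-y_n)+(x_n-x_{n-1})$ and using (15), we also have
$$I\le t_n^2-q_n^2+p_{n-1}q_n.$$
Add these bounds with weights $\frac14$ and $\frac34$. Since $\frac14t_{n-1}+p_{n-1}=\frac12\hat t_n\le\frac12t_n$, we obtain

$$I\le\tfrac34t_n^2-\tfrac34q_n^2+\tfrac12t_nq_n=\tfrac56t_n^2-\tfrac34\big(q_n-\tfrac13t_n\big)^2\le\tfrac56t_n^2 .$$

Together with (18), this proves (16).

If the first alternative in (17) fails, then $D_n/t_n^2<1/(12\lambda_n)$. Inserting this in (16) gives the second alternative. □

The number $r_n$ measures how nearly $y_n$ solves the problem for $g$.

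**Lemma 3.3** *For all $n$ and all $v\in C$,*

$$g(y_n,v)\ge-3r_n\big(t_n+\|v-y_n\|\big).\tag{19}$$

*Proof* From $\langle a,b\rangle\ge-\frac14\|a-b\|^2$ and (13), we get $\langle x_n-y_{n+1},y_n-y_{n+1}\rangle\ge-t_n^2$. Hence (11) gives
$$\lambda_ng(y_n,v)\ge-d_n\|v-y_n\|-2t_n^2.$$
Now use $d_n\le\frac52t_n$. □

**Theorem 3.1** *Let $f$ satisfy (A1) and (A2), and suppose that some rescaling of $f$ satisfies (A3) and (A4). Then Algorithm 3.1 either stops at a solution or generates infinite sequences with the following properties.*

(a) *In version A, $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $EP(f)$.*

(b) *In version B, $\{x_n\}$ and $\{y_n\}$ converge strongly to the point of $EP(f)$ nearest to $x_1$.*

*Proof* Let $g$ be such a rescaling. By Lemma 3.1, the iterates are bounded, $t_n\to0$ and $\|x_n-y_n\|\to0$. Since $t_{n-1}\le2t_n$, (13) gives

$$q_{n-1}\le5t_n,\qquad q_n\le\tfrac52t_n.\tag{20}$$

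So (A3) implies $D_n^+/t_n\to0$, where $a^+=\max\{a,0\}$. Define

$$J=\big\{n\ge2:\ r_n\le12D_n^+/t_n+\sqrt{t_n}\big\}.$$

By (17) and the definition of $r_n$,

$$1.1\,\lambda_{n-1}\le\lambda_n<\sqrt{t_n}\qquad\text{for all }n\ge2\text{ with }n\notin J.\tag{21}$$

This cannot hold for all large $n$, so $J$ is infinite. Along $J$ we have $r_n\to0$. By (19) and (A4), every weak cluster point of $\{y_n\}_{n\in J}$, and hence of $\{x_n\}_{n\in J}$, belongs to $EP(f)$.

(a) By (14), $\|x_n-u\|$ converges for each $u\in EP(f)$. In view of Lemma 2.1, it remains to show that $x_{n_k}\rightharpoonup p$ implies $p\in EP(f)$. Note that $p\in C$.

We may assume $n_k\ge2$. Let $m_k$ be the least element of $J$ with $m_k\ge n_k$. After passing to a subsequence, $x_{m_k}\rightharpoonup u\in EP(f)$. By (21) and summation of a geometric series,

$$\sum_{j=n_k}^{m_k-1}\lambda_j\le11\sqrt{t_{m_k-1}}\to0 .$$

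By (A4), $\sup_jg(y_j,p)<\infty$. Summing (14) with $v=p$ over $n_k\le j<m_k$, we therefore obtain

$$\limsup_{k\to\infty}\big(\|x_{m_k}-p\|^2-\|x_{n_k}-p\|^2\big)\le0 .$$

The expression in parentheses equals

$$\|x_{m_k}-u\|^2-\|x_{n_k}-u\|^2+2\langle x_{m_k}-x_{n_k},u-p\rangle,$$

which tends to $2\|u-p\|^2$. Hence $p=u\in EP(f)$.

(b) Let $\ell=\lim\|x_n-x_1\|\le R$, and let $p\in EP(f)$ be a weak cluster point of $\{x_n\}_{n\in J}$. Then $R\le\|p-x_1\|\le\ell$. So $\ell=R$, and $p$ is a nearest solution. Any nearest solution $u$ lies in $W_n$, whence

$$\|x_n-u\|^2\le\|x_1-u\|^2-\|x_1-x_n\|^2\to0 .$$

Thus the nearest solution is unique and is the strong limit of $\{x_n\}$.

In both cases the assertion for $\{y_n\}$ follows from $\|x_n-y_n\|\to0$. □

We turn to rates, for which (A4) is not needed. Suppose that a rescaling $g$ satisfies, for some $c>0$ and $\nu\in(0,1]$, the Hölder-type condition

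$$D_g(x,y,z)\le c\big(\|x-y\|^{1+\nu}+\|y-z\|^{1+\nu}\big)\quad\forall x,y,z\in C_T.\tag{22}$$

Put $K=375c$ and $\log^+_{1.1}a=\max\{\log_{1.1}a,0\}$. We have not tried to optimize numerical constants.

**Theorem 3.2** *Let (A1) and (A2) hold, and let $g$ be any rescaling satisfying (22). For every $\varepsilon>0$, each version of Algorithm 3.1 stops at a solution or attains $r_n\le\varepsilon$ at an index*

$$n\le2+\log_{1.1}^+\frac{\varepsilon^{(1-\nu)/\nu}}{K^{1/\nu}\lambda_1}+T^2\Big(\frac K\varepsilon\Big)^{2/\nu}.$$

*At this index, $g(y_n,v)\ge-3\varepsilon(T+\|v-y_n\|)$ for all $v\in C$. If $\nu=1$ and $n_0=1+\lceil\log^+_{1.1}(1/(K\lambda_1))\rceil$, then*

$$\lambda_n\ge1/K\quad(n\ge n_0),\qquad\sum_{n\ge n_0}r_n^2\le K^2T^2.\tag{23}$$

*Proof* By (20) and (22),
$$12D_n\le12c\big(25+\tfrac{25}4\big)t_n^{1+\nu}=Kt_n^{1+\nu}.$$
So (17) shows that, for each $n\ge2$,

$$r_n\le Kt_n^\nu\qquad\text{or}\qquad\lambda_n\ge1.1\,\lambda_{n-1}.\tag{24}$$

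Put $\sigma=(\varepsilon/K)^{1/\nu}$, and suppose that $r_n>\varepsilon$ for $n=1,\dots,N$. For such $n$, the first alternative in (24) implies $t_n>\sigma$ and $\lambda_n\ge t_n^{1-\nu}/K\ge\sigma/\varepsilon$. By induction,

$$\lambda_n\ge\min\{1.1^{\,n-1}\lambda_1,\ \sigma/\varepsilon\}\qquad(1\le n\le N).$$

Let $m=\lceil\log^+_{1.1}(\sigma/(\varepsilon\lambda_1))\rceil$. For $m<n\le N$ we get $t_n=r_n\lambda_n>\sigma$. Then (12) gives $N\le m+T^2/\sigma^2$, which proves the bound on the index. The inequality for $g(y_n,v)$ follows from (19) and $t_n\le T$.

If $\nu=1$, the first alternative in (24) says that $\lambda_n\ge1/K$. Hence $\lambda_n\ge\min\{1.1^{\,n-1}\lambda_1,1/K\}$ for all $n$, and (23) follows from (12). □

Under strong pseudomonotonicity, [6, Theorem 3.2] gives strong convergence of (3). For Algorithm 3.1 we obtain a linear rate, and it is enough that a rescaling has this property.

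**Theorem 3.3** *Let (A1) and (A2) hold. Suppose that a rescaling $g$ is strongly pseudomonotone with modulus $\gamma$ and satisfies (22) with $\nu=1$. Let $u$ be the unique solution and $\kappa=\max\{K/\gamma,1200\}$. Then, as long as it has not stopped, version A satisfies*

$$\|x_{n_0+k}-u\|\le T\max\big\{e^{-k/(120\kappa)},\ 7\kappa e^{-k/8}\big\}\qquad(k\ge0).$$

*Thus accuracy $\varepsilon\le T/2$ is reached within $n_0+O\big((1+c/\gamma)\log(T/\varepsilon)\big)$ iterations.*

*Proof* Put $a_n=\|x_n-u\|$ and $V_n=a_n^2+t_n^2/36$. Since $g(y_n,u)\le-\gamma\|y_n-u\|^2$, (12) and (14) give

$$V_{n+1}\le V_n-\tfrac1{144}t_n^2-2\theta_n\lambda_n\gamma\|y_n-u\|^2.\tag{25}$$

In particular, $V_{n_0}\le V_1\le T^2$.

Let $n\ge n_0$, so that $\lambda_n\gamma\ge1/\kappa$. By (13),

$$2\|y_n-u\|^2\ge a_n^2-8t_n^2=V_n-\tfrac{289}{36}t_n^2.\tag{26}$$

As $\theta_n\le1$ and $289/(36\kappa)\le1/144$, (25) and (26) yield

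$$V_{n+1}\le(1-\theta_n/\kappa)V_n.\tag{27}$$

Next, $p_n=\theta_nd_n\le\frac52\theta_nt_n$. So Step 3 gives

$$t_{n+1}\le\big(\tfrac34+\tfrac{15}2\theta_n\big)t_n\le\exp\big(\tfrac{15}2\theta_n-\tfrac14\big)t_n.\tag{28}$$

Finally, $\langle x_n-y_{n+1},u-y_{n+1}\rangle\ge-d_na_n$. Hence (11) with $v=u$ gives $\|y_n-u\|^2\le\kappa(t_n^2+\frac52t_na_n)$. By (26), $a_n^2\le10\kappa t_n^2+5\kappa t_na_n$, and therefore

$$a_n\le7\kappa t_n.\tag{29}$$

Let $\Theta=\sum_{n=n_0}^{n_0+k-1}\theta_n$. If $\Theta\ge k/60$, then (27) gives $a_{n_0+k}^2\le T^2e^{-k/(60\kappa)}$. Otherwise (28) gives $t_{n_0+k}\le Te^{-k/8}$, and (29) completes the proof. □

## 4 The case of variational inequalities

Let $F:C\to H$ and $f(x,y)=\langle F(x),y-x\rangle$. Then (1) is the variational inequality for $F$, with solution set $VI(F,C)$. Rescalings correspond to operators $G=hF$, and

$$D_g(x,y,z)=\langle G(x)-G(y),z-y\rangle.\tag{30}$$

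By Lemma 2.2, Step 1 becomes

$$y_{n+1}=P_C(x_n-\lambda F(y_n)),\qquad\text{where }\lambda>0\text{ and }\lambda\langle F(y_n),y_n-y_{n+1}\rangle=t_n^2 .$$

This uses one value of $F$. Solving the scalar equation may take several projections. For $C=H$ the equation is quadratic, and version A takes the following explicit form.

**Algorithm 4.1** (the case $C=H$)

**(Step 0)** Take $x_1=y_1\in H$ and $t_1>0$, and set $n=1$.

**(Step 1)** If $F(y_n)=0$, stop. Otherwise put $e_n=F(y_n)/\|F(y_n)\|$ and $b_n=\langle e_n,x_n-y_n\rangle$.

**(Step 2)** Compute

$$y_{n+1}=x_n-\tfrac12\Big(b_n+\sqrt{b_n^2+4t_n^2}\Big)e_n,\qquad x_{n+1}=x_n-b_n^+e_n,\qquad t_{n+1}=\tfrac12t_n+2b_n^+ .$$

Increase $n$ by one and go to Step 1.

The results below hold for general $C$.

**Theorem 4.1** *Let $F$ be pseudomonotone on $C$, with $VI(F,C)\ne\emptyset$. Suppose that, for some $h:C\to(0,\infty)$, the operator $G=hF$ is uniformly continuous on bounded sets and is either monotone or sequentially weakly continuous. Then the conclusions of Theorem 3.1 hold.*

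*Proof* Conditions (A1) and (A2) are clear, and (A3) follows from (30). A uniformly continuous map on a bounded convex set is bounded, which gives the first part of (A4). For the second part, let $v_k\rightharpoonup p$ in $C$, with $\liminf_k\langle G(v_k),v-v_k\rangle\ge0$ for all $v\in C$.

Suppose that $\langle G(p),v-p\rangle<0$ for some $v\in C$. By continuity, there is $s\in(0,1)$ such that $z=p+s(v-p)$ satisfies $\langle G(z),p-z\rangle>0$.

If $G$ is monotone, then
$$\langle G(v_k),z-v_k\rangle\le\langle G(z),z-v_k\rangle\to\langle G(z),z-p\rangle<0,$$
a contradiction.

Now let $G$ be sequentially weakly continuous. For large $k$ we have $\langle G(z),v_k-z\rangle>0$, so $\langle G(v_k),z-v_k\rangle\le0$ by pseudomonotonicity. Hence

$$\langle G(v_k),v-v_k\rangle\le\langle G(v_k),v-z\rangle\to(1-s)\langle G(p),v-p\rangle<0,$$

again a contradiction. Thus (A4) holds. □

In finite dimensions it is enough that the direction of $F$ is continuous.

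**Corollary 4.1** *Let $\dim H<\infty$, and let $F$ be pseudomonotone with $VI(F,C)\neq\emptyset$. Suppose that $Z=\{x\in C:F(x)=0\}$ is closed and that $F/\|F\|$ is continuous on $C\setminus Z$. Then each version of Algorithm 3.1 stops at a solution or converges to one.*

*Proof* Take $h(x)=\min\{1,\operatorname{dist}(x,Z)\}/\|F(x)\|$ outside $Z$, with $\operatorname{dist}(x,\emptyset)=\infty$, and $h=1$ on $Z$. Then $hF$ is continuous on $C$, and Theorem 4.1 applies. □

Let $N_C$ denote the normal cone of $C$.

**Theorem 4.2** *Let $F$ be pseudomonotone with $VI(F,C)\ne\emptyset$. Let $G=hF$, with $h>0$, be $L$-Lipschitz on $C_T$, and define $n_0$ as in Theorem 3.2 with $c=L$. Then both versions satisfy*

$$\sum_{n\ge n_0}\operatorname{dist}\big(0,G(y_{n+1})+N_C(y_{n+1})\big)^2\le(940LT)^2 .$$

*If $G$ is also strongly pseudomonotone with modulus $\gamma$, version A comes within distance $\varepsilon\le T/2$ of the solution in $n_0+O((1+L/\gamma)\log(T/\varepsilon))$ iterations.*

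*Proof* By (30), condition (22) holds with $\nu=1$ and $c=L$. Since $y_{n+1}=P_C(x_n-\lambda_nG(y_n))$, the vector

$$\lambda_n^{-1}(x_n-y_{n+1})+G(y_{n+1})-G(y_n)$$

belongs to $G(y_{n+1})+N_C(y_{n+1})$. For $n\ge n_0$, its norm is at most $\frac52(K+L)t_n=940Lt_n$ by (13) and (23). The assertions follow from (12) and Theorem 3.3. □

Similarly, if $G$ is $\nu$-Hölder on $C_T$ with constant $L$, then (22) holds with $c=L$. Theorem 3.2 then gives the order $O(\varepsilon^{-2/\nu})$ known from [12], although $F$ itself need not be continuous.

## 5 Examples

The following comparisons are analytical; we report no numerical experiments.

**Example 5.1** The invariance is useful even under the hypotheses of [6]. Let $C=[0,1]$ and $F(x)=x^m$ with $m\ge2$. The solution is $0$. Run (3) from $x_0=y_1=1$, with $\delta\in(0,1)$ and any steps $0<\alpha_n\le1-\delta$. This includes the rule of [6] whenever its first step is at most $1-\delta$.

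By induction, $0<y_n\le x_n\le1$ and $y_{n+1}=x_n-\alpha_ny_n^m\ge\delta x_{n-1}>0$. Hence
$$x_{n+1}\ge x_n-(1-\delta)^2x_n^m.$$
So the increments of $x_n^{1-m}$ are bounded, and $x_n\ge a\,n^{-1/(m-1)}$ for some $a>0$. In contrast, $G(x)=x$ is a rescaling of $F$. By Theorem 3.3, version A stops at $0$ or converges linearly, at a rate independent of $m$.

**Example 5.2** Let $C=[0,2]$, with $F=1$ on $[0,1]$ and $F(x)=x-1$ on $(1,2]$. This operator is pseudomonotone, and the only solution is $0$. Run (3) from $x_0=y_1=2$ with $0<\alpha_n\le1-\delta$. By induction,

$$y_{n+1}-1=\delta(x_{n-1}-1)+(1-\delta-\alpha_n)(y_n-1)>0,$$

so the iterates remain above $1$. Since $G\equiv1$ is a rescaling of $F$, both versions of Algorithm 3.1 solve this problem.

**Example 5.3** Let $H=\mathbb R^m$ and consider the rescaled Nash–Cournot bifunction (cf. [3,6])

$$f(x,y)=w(x)\big[\langle Px+Qy+q,y-x\rangle+\phi(y)-\phi(x)\big].$$

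Here $Q$ is symmetric positive semidefinite, $P-Q$ is positive semidefinite, $\phi:\mathbb R^m\to\mathbb R$ is convex, and $w$ is any positive function. Assume that a solution exists. The bracket defines a continuous monotone rescaling $g$ with
$$D_g(x,y,z)=\langle(P-Q)(x-y),z-y\rangle.$$
Theorems 3.1 and 3.2 therefore apply, with bounds independent of $w$, even if $w$ is nowhere continuous. If $P-Q$ is positive definite, Theorem 3.3 applies as well.

## 6 Conclusions

A logarithmic proximal program and a radius rule based on distances give a self-adaptive method that is invariant under positive pointwise rescaling of the bifunction. For solvable pseudomonotone problems with convex lower semicontinuous sections, it converges as soon as one rescaling satisfies (A3) and (A4). The convergence is weak in version A and strong in version B. The rate bounds hold for every rescaling that satisfies their hypotheses, without any knowledge of that rescaling.

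Two questions remain open. One is whether the same guarantees are possible with a single ordinary proximal step whose parameter is given explicitly. The other is whether (A3) can be replaced by the joint continuity assumptions used for linesearch methods.
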